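# The Exact Memory Cost of One-Pass Learning in Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass learners such as ORFit avoid forgetting by carrying a summary of past data. We determine how large the summary must be. For every real-analytic model with scalar output, we find the exact number of real registers needed to fit a noiseless stream without forgetting: it is the largest dimension attained by the family of version spaces. The lower bound holds for all piecewise analytic updates, with unlimited digital memory, on i.i.d. streams of any length. With one register fewer, the learner almost surely fits only a bounded number of datapoints. For a fully connected tanh network of any depth with $d$ inputs, $p$ parameters and at least two first-layer units, the answer is $(d+1)(p-1)$, the size of $p-1$ raw datapoints. Thus no summary saves a single number over storing the data. In contrast, every ReLU network can be learned exactly with $p+\lfloor (d+2)^2/4\rfloor$ registers.

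## 1 Introduction

A learner that sees each datapoint once must keep some summary that protects what it has already fit. Many summaries have been proposed, including past gradients, curvature matrices, sketches and small synthetic datasets. They are meant as alternatives to *replay*, which keeps raw datapoints.

Min, Cho and Azizan [1] formulate the goal as *one-pass learning*: preserve old predictions, without access to old data, at a cost that does not grow with time. Their algorithm, ORFit, stores a basis of past gradients, following orthogonal gradient descent [2]. For models linear in the parameters, it forgets nothing until the basis is truncated. For nonlinear models, it fits only linearizations. Sketching the gradients [3] reduces memory but also gives up exactness. This leaves a basic question:

> *How much memory does a given model need in order to be learned in one pass without forgetting, and can any summary beat the raw data?*

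We answer it exactly for noiseless data and exact arithmetic.

Several lower bounds for continual learning are known. Knoblauch and Diethe [5], correcting [4], show that replay is optimal up to a constant factor for worst-case sequences of Boolean clauses. They point out that continuous models require either a bit model or regular updates. Chen, Papadimitriou and Peng [6] give bit bounds that grow with the number of tasks, and Xu [7] gives bit bounds for protective updates of linear models. Jenkinson Alvarez [8] finds the exact continuous state dimension of ridge regression. These results do not let the learner recover lost information from an unlimited supply of fresh samples.

Such a supply changes the problem. The learner may discard constraints, mix old ones with new ones, wait for convenient inputs, and be correct only at the very end. For ReLU networks, we show that waiting does save memory. Lower bounds that allow this freedom begin with Raz's theorem on parities [9] and include results on linear regression [10, 11]. They count bits and leave the constants in the memory bounds undetermined. To our knowledge, no exact bound was known for nonlinear models.

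### 1.1 Contributions

- We give a learner that stores only coordinates of the current version space. It uses $S^*=\max_m mk_m$ registers, where $k_m$ is a rank computed from the model. (§3)
- We prove that, for every analytic model, no learner succeeds with fewer registers, however long the stream. The proof starts by showing that every learner maintains a subspace that evolves as ORFit's does. (§4)
- We compute $S^*$ for all analytic feature-based linear models. We also give a bilinear model for which $S^*$ is cubic in the number of parameters. (§4)
- We show that replay is exactly optimal for tanh networks of any depth, and nearly optimal for other analytic activations. For wide ReLU networks, memory linear in the number of parameters suffices. (§5)

### 1.2 Connections to Related Notions

Maintaining all consistent parameters is Mitchell's version-space method [12], and it underlies the ideal continual learner of [13]. Our contribution is its optimality. Counting real registers by Jacobian ranks is classical in realization theory [14] and continuous communication complexity [15, 16]. There, the function to be computed across each cut is prescribed, whereas our learner chooses what to know at intermediate times. We handle this by following curves of parameters that the state cannot distinguish. This is a geometric relative of the independent-copy arguments in [10, 11].

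## 2 Preliminaries

### 2.1 One-Pass Learning

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^p$ be open and connected. Except in Theorem 5.3, the model $f:\mathcal X\times\mathcal W\to\mathbb R$ is real-analytic. Write $g(x;w)=\nabla_wf(x;w)$, and let $\partial_1,\dots,\partial_d$ denote input derivatives. The number of effective parameters is
$$r=\max_w\ \dim\operatorname{span}\{g(x;w):x\in\mathcal X\},$$
which we assume is positive. A property is *generic* if it holds outside the zero set of a nonzero analytic function. Such a zero set has measure zero.

The true parameter $w$ is drawn from a density on $\mathcal W$. Independently, $x_1,x_2,\dots$ are drawn i.i.d. from a density on $\mathcal X$, and $y_t=f(x_t;w)$.

A map is *piecewise analytic* if its domain splits into countably many Borel sets, on each of which it agrees with an analytic map defined on an open superset.

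**Definition 2.1.** A *learner with $S$ registers* has a state $(z_t,n_t)\in\mathbb R^S\times\mathbb N$, a fixed initial state, an update
$$(z_t,n_t)=F(z_{t-1},n_{t-1},x_t,y_t),$$
and a predictor $\hat f(x;z_t,n_t)$. For each value of the integer argument, $F$ and $\hat f$ are piecewise analytic, and the new integer is constant on each piece. Datapoint $i$ is *fit* at time $t$ if $\hat f(x_i;z_t,n_t)=y_i$.

The registers include the model's weights. The integer provides unlimited digital memory for free. The definition covers every halting program built from arithmetic, comparisons, rounding, elementary functions and matrix factorizations. The predictor need not belong to the model. Some regularity is necessary, since a measurable map can pack many reals into one.

### 2.2 Version Spaces

Let $m\le r$, and suppose that $g(x_1;w),\dots,g(x_m;w)$ are independent. Near $w$, the *version space*
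$$V=\{v: f(x_i;v)=f(x_i;w)\text{ for } i\le m\}$$
is a connected analytic manifold of codimension $m$. Define
$$\kappa_i=\dim\operatorname{span}\{1,\ \partial_1f(x_i;\cdot),\dots,\partial_df(x_i;\cdot)\}\big|_V .$$
This counts the independent perturbations of $(x_i,y_i)$ that move $V$. Let $k_m$ be the largest value of $\kappa_1$ over all such $(w,x_1,\dots,x_m)$, and set
$$S^*=\max_{1\le m\le r} m\,k_m. \tag{1}$$

**Lemma 2.2.** For generic $(w,x_1,\dots,x_m)$, the gradients are independent and every $\kappa_i$ equals $k_m$. When $m=r$, all parameters in $V$ represent the same function. Moreover, $d+1\ge k_1\ge\dots\ge k_r=1$.

The proof is in Appendix A.

## 3 Recursive Version-Space Fitting

Locally, the version spaces of $m$ datapoints form a family of dimension $mk_m$. The next lemma, also proved in Appendix A, gives coordinates on this family.

**Lemma 3.1.** Let $(w^0,x_1^0,\dots,x_m^0)$ be generic, with dataset $D^0$. For datasets $D$ near $D^0$, let $V(D)$ be the set of parameters that fit $D$ in a suitable fixed neighborhood of $w^0$. There is an analytic map $\mathrm{enc}_m$ from a neighborhood of $D^0$ onto an open subset of $\mathbb R^{mk_m}$ such that
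$$V(D)=V(D')\iff \mathrm{enc}_m(D)=\mathrm{enc}_m(D').$$
It has an analytic right inverse $\mathrm{dec}_m$ with $\mathrm{dec}_m(\mathrm{enc}_m(D^0))=D^0$.

Decoding returns a synthetic dataset with the same version space as the original one. This gives the following procedure, in which $\mathrm{dec}_0$ returns the empty dataset.

**Algorithm 1** (one trial around a generic point $(w^0,x_1^0,\dots,x_r^0)$)

1. For $m=1,\dots,r$, read a datapoint $(x,y)$ and set $z\leftarrow\mathrm{enc}_m\big(\mathrm{dec}_{m-1}(z),(x,y)\big)$. Abort if this is undefined.
2. Predict with a parameter in $V(\mathrm{dec}_r(z))$. Abort at the first wrong prediction.

The full learner runs trials around countably many points, scheduling each infinitely often. It uses $S^*$ registers. We make no claim about its running time.

## 4 Theoretical Results

### 4.1 Connection to ORFit

After fixing one analytic piece of the update at each time, $z_t$ becomes an analytic function of $(w,x_1,\dots,x_t)$. An *analytic run* is such a sequence $z_0,\dots,z_T$ on a product of balls
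$$\Omega=\mathcal W'\times\mathcal X_1\times\dots\times\mathcal X_T,$$
where each $dz_t$, and each derivative $\partial_xz_t$ with respect to all inputs, has constant rank. Shrinking the balls always achieves this. Define
$$U_t=\{\dot w: dz_t(\dot w,\dot x)=0\text{ for some }\dot x\}^\perp .$$
A change of $w$ orthogonal to $U_t$ can be hidden from the state by changing the past inputs. Thus $U_t$ is what the state knows about $w$ to first order. Its dimension is the constant $\operatorname{rank}dz_t-\operatorname{rank}\partial_xz_t$.

**Proposition 4.1.** On an analytic run, $U_0=\{0\}$ and
$$U_t\subseteq U_{t-1}+\operatorname{span}\{g(x_t;w)\}. \tag{2}$$
If $S+1$ given datapoints are fit at time $T$ throughout $\Omega$, each by an analytic piece of the predictor, then $\dim U_T=r$.

The proof is in Appendix B. The span of ORFit's basis obeys a rule of the form (2): add the new gradient, then truncate. So every learner, to first order, maintains such a basis under some truncation rule.

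### 4.2 Characterizing the Minimal Memory

The main step is to show that no truncation rule can steer the learner to states that are cheaper to describe than version spaces.

**Theorem 4.2.** Let $1\le m\le r$. On any analytic run, if $t$ is the first time at which $\dim U_t=m$, then $\operatorname{rank}dz_t\ge mk_m$.

The proof, in Appendix C, considers curves of true parameters along which the state can be held fixed. We show by induction that their first $k_m$ Taylor coefficients fill an open set. A single state imposes $m$ conditions on each coefficient, so the states must form a family of dimension at least $mk_m$.

**Theorem 4.3 (Exact memory cost).** Let $f$ be any analytic model.

1. There is a learner with $S^*$ registers whose predictor almost surely equals $f(\cdot;w)$ from some finite time on. It then fits every past and future datapoint.
2. Every learner with $S<S^*$ registers almost surely fits, at every time, at most $S$ of the datapoints it has seen.

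The proof is in Appendix D.

**Remark 4.1.** Part 2 needs only that each $(w,x_1,\dots,x_T)$ has a joint density, so it covers dependent and drifting inputs. It also covers randomized learners, by fixing the seed.

### 4.3 The Overparameterized Phase and Approximate Fitting

ORFit is designed for streams with at most as many datapoints as parameters. A learner that can keep interpolating until the model is full must pay at every step of this phase.

**Proposition 4.4.** Suppose that a learner outputs $\hat w\in\mathcal W$ at time $r$, by a piecewise analytic map of its state. Almost surely on the event that $\hat w$ fits all $r$ datapoints, the analytic branch mapping the first $t$ datapoints to $z_t$ has rank at least $tk_t$, for every $t\le r$.

If $k_t=d+1$, this map is locally injective. The state is then a recoding of the raw data.

On worst-case streams, the same threshold applies even if a small fixed error is allowed.

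**Proposition 4.5.** For every nonempty open $\Omega\subset\mathcal W\times\mathcal X^r$, there is $\epsilon>0$ with the following property. Every learner with continuous updates, no integer state and $S<S^*$ registers has $\sup_x|\hat f(x;z_r)-f(x;w)|\ge\epsilon$ for some $(w,x_1,\dots,x_r)\in\Omega$.

By comparison, Algorithm 1 is exact throughout a small enough neighborhood of a generic point. Both propositions are proved in Appendix E.

### 4.4 Linear and Bilinear Models

Let $d_0+1$ be the largest rank of the matrix $[g\ \ \partial_1g\ \cdots\ \partial_dg]$. Thus $d_0\le d$ is the number of ways in which an input can vary the direction of the gradient.

**Proposition 4.6.** Every analytic model satisfies
$$k_m\ge 1+\min\{d_0,\,r-m\}. \tag{3}$$

1. If $f(x;w)=\phi(x)^\top w$ with linearly independent features, then (3) is an equality. Hence $S^*=(d_0+1)(p-d_0)$ when $p\ge 2d_0+1$, and $S^*=\lfloor(p+1)^2/4\rfloor$ otherwise.
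2. If $f(x;w)=x^\top\Theta(w)$, where $\Theta$ is polynomial and its image lies in no affine hyperplane, then $k_m=d+1-m$ for $m<r$.

The proof is in Appendix F. As an example of part 2, take $f(X;u,v)=u^\top Xv$ with $X\in\mathbb R^{n\times n}$ and $n\ge2$. Then $p=2n$, $r=2n-1$, and
$$S^*=(2n-2)(n^2-2n+3)\sim p^3/4 .$$
For large $n$, no method that stores only a parameter vector and a $p\times p$ matrix can learn this model exactly. This includes extended Kalman filters.

## 5 Extension to Deep Learning

Consider a network $f(x;w)=h(Ax+c;w')$ with $w=(A,c,w')$, where $h$ is analytic and not independent of its first argument. Since $\partial f/\partial A_{j\nu}=x_\nu\,\partial f/\partial c_j$, ratios of gradient entries recover the input. Hence $d_0=d$, and (3) with Lemma 2.2 gives the following.

**Corollary 5.1.** Every such network satisfies $(d+1)(r-d)\le S^*\le(d+1)(r-1)$.

This covers GELU and softplus activations and softmax attention after a dense first layer. It uses no linearization or width assumption. For tanh we close the remaining gap.

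**Theorem 5.2.** Consider a fully connected tanh network of any depth, with biases, an affine output, and at least two units in the first hidden layer. Then $k_m=d+1$ for all $m<p$, and
$$S^*=(d+1)(p-1).$$

So an optimal learner stores $p-1$ raw datapoints and solves for the weights when the next one arrives. The proof, in Appendix G, uses Ax's transcendence theorem.

Analyticity of the model cannot be dropped.

**Theorem 5.3.** Consider a ReLU network of any depth with $d$ inputs and $p$ parameters, and let the input density be positive on $\mathbb R^d$. There is a learner with $p+\lfloor(d+2)^2/4\rfloor$ registers whose predictor, for every $w$, almost surely equals $f(\cdot;w)$ from some finite time on.

This learner, given in Appendix H, waits for inputs in one linear region at a time. If the first layer has at least $d$ units, it uses at most $2p$ registers. Replacing ReLU by tanh in such a network multiplies the memory requirement by a factor of order at least $d$.

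## 6 Conclusion

For analytic models, the memory needed for exact one-pass learning is the largest dimension of the family of version spaces, and extra samples never reduce it. For tanh networks this equals the cost of replay, whereas wide ReLU networks need only linear memory.

Our results concern exact fitting of noiseless scalar labels. They do not prevent a smaller learner from driving its error toward zero on an i.i.d. stream, and the best rate below $S^*$ remains to be found. We also leave open the exact cost for vector outputs and for several passes, and whether the ReLU learner can be made efficient.

## A Proofs of Lemmas 2.2 and 3.1

**Lemma 2.2.** Let $G=[g(x_1;w)\ \cdots\ g(x_m;w)]$. Since $m\le r$, it generically has rank $m$. The columns of
$$\det(G^\top G)\,I-G\operatorname{adj}(G^\top G)\,G^\top$$
are vector fields on $\mathcal W$ that are analytic in all variables. Where $G$ has full rank, they span the tangent spaces of the version spaces.

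An analytic function vanishes on $V$ exactly when it and all its iterated derivatives along these fields vanish at $w$. So $\kappa_1$ is the rank of a matrix with $d+1$ columns whose entries are analytic on the connected set $\mathcal W\times\mathcal X^m$. It therefore attains its maximum generically. By symmetry, so does each $\kappa_i$.

Restricting functions to a smaller manifold cannot enlarge their span, so $k_{m+1}\le k_m$. If $m=r$ and $v\in V$, every $g(x;v)$ lies in the span of the $g(x_i;v)$. Hence $f(x;\cdot)$ is constant on $V$ for every $x$. So are its input derivatives, and $k_r=1$. ∎

**Lemma 3.1.** Split the coordinates as $w=(a,b)\in\mathbb R^{p-m}\times\mathbb R^m$ so that $V(D)$ is an analytic graph $b=\psi(a,D)$ over a fixed ball. Differentiating its equations with respect to $D$ gives
$$\nabla_bf(x_i;v)^\top\dot\psi=\dot y_i-\nabla_xf(x_i;v)^\top\dot x_i\qquad(i\le m,\ v\in V(D)). \tag{4}$$
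Thus the space $N(D)$ of perturbations with $\dot\psi\equiv0$ has codimension $\sum_i\kappa_i\le mk_m$, with equality at $D^0$.

Choose $mk_m$ scalar evaluations of $\psi(\cdot,D)$ whose differentials are independent at $D^0$, and collect them in $\mathrm{enc}_m(D)$. Near $D^0$, the kernel of $d\,\mathrm{enc}_m$ has codimension $mk_m$ and contains $N(D)$, so it equals $N(D)$. On a neighborhood with connected fibers, $\psi(\cdot,D)$ therefore depends only on $\mathrm{enc}_m(D)$. The converse holds by construction. Take $\mathrm{dec}_m$ to be a local section through $D^0$. ∎

## B Proof of Proposition 4.1

Since $z_0$ is constant, $U_0=\{0\}$. Let $\dot w$ be orthogonal to $U_{t-1}$ and to $g(x_t;w)$. Choose $\dot x_1,\dots,\dot x_{t-1}$ so that $\dot z_{t-1}=0$, and put $\dot x_t=0$. Then $\dot y_t=0$, so $\dot z_t=0$. This proves (2), which also gives $\dim U_T\le r$.

For a fitted index $i$, let $\hat f_i$ be the corresponding piece of the predictor. For each multi-index $\beta$, define a function on $\Omega$ by
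$$\Delta_i^\beta=\partial_x^\beta\big[\hat f_i(x;z_T)-f(x;w)\big]_{x=x_i},$$
where $z_T$ is held fixed in the differentiation. By assumption $\Delta_i^0\equiv0$.

Suppose that some $\Delta_i^\beta\not\equiv0$. Then there is a $\beta$ with $\Delta_i^\beta\equiv0$ and $\theta_i:=(\Delta_i^{\beta+e_\nu})_{\nu\le d}\not\equiv0$. Differentiating $\Delta_i^\beta\equiv0$ shows that $\theta_i^\top\dot x_i=0$ for all $\dot x\in\ker\partial_xz_T$. If this happened for all $S+1$ indices, then at a generic point a subspace of codimension at most $S$ would satisfy $S+1$ independent equations. This is impossible.

So for some $i$, all $\Delta_i^\beta$ vanish identically. Then $\hat f_i(x;z_T)=f(x;w)$ on an open subset of $\mathcal X\times\Omega$. Differentiate at fixed $x$ along any vector in $\ker dz_T$. This gives $g(x;w)^\top\dot w=0$ for an open set of $x$, and hence for all $x$. Thus $U_T$ contains every gradient. Taking $w$ generic gives $\dim U_T=r$. ∎

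## C Proof of Theorem 4.2

Put $k=k_m$. The claim is immediate if $k=1$, so assume $k\ge2$.

### C.1 Jets and nodes

Let $J=\mathbb R[s]/(s^k)$. A *jet* is a curve modulo $s^k$, and its value at $s=0$ is its *base point*. Analytic functions are evaluated on jets by Taylor expansion.

Call $x\in\mathcal X$ a *node* of a jet $\gamma\in J^p$ based in $\mathcal W$ if
$$f(x;\gamma)\text{ is constant, and }\ 1,\partial_1f(x;\gamma),\dots,\partial_df(x;\gamma)\text{ span }J.$$
Equivalently, $x$ is a regular zero of $x\mapsto f(x;\gamma)\in J/\mathbb R$. So nodes *persist*: every jet near $\gamma$ has a node near $x$.

**Lemma C.1.** The jets having $m$ nodes with independent gradients at the base point form an open set. Their base points form a dense open set $\mathcal W^\circ\subset\mathcal W$.

*Proof.* Openness follows from persistence. Take a generic $(w,x_1,\dots,x_m)$ and an arbitrarily small version space $V$ around $w$. For each $i$, choose $k$ of the functions defining $\kappa_i$ that are independent on $V$, and $k$ points of $V$ at which their evaluation matrix is invertible.

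An analytic curve in $V$ can pass arbitrarily close to all these points. Along such a curve, each of the $m$ families remains independent, so its Wronskian is not identically zero. At a point where no Wronskian vanishes, all the $x_i$ are nodes of the curve's jet. ∎

### C.2 Free states

Regard $z=z_t$ as a map on $\mathcal W'\times\mathcal X_1\times\dots\times\mathcal X_t$. Let $\mathcal M$ be the set of jets in this domain along which $z$ is constant. Call their $w$-components *hidden*. Call $z$ *free* if the hidden jets contain a nonempty open subset of $J^p$. The constant state $z_0$ is free.

By the constant rank theorem, $\mathcal M$ is an analytic bundle over the domain with connected fibers, so it is connected. If $z$ is free, Sard's theorem shows that $\mathcal M\to J^p$ is a submersion somewhere. By analyticity it is then a submersion on a dense set. Hence $z$ remains free on every nonempty open subset of its domain.

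Let $j=\dim U_t$ and $n=\operatorname{rank}dz$. Locally the image of $z$ is a manifold with coordinates $\zeta\in\mathbb R^n$. The map $(w,\zeta)$ has constant rank $p+n-j$, and its image projects submersively to $\zeta$. We can therefore split $w=(a,b)\in\mathbb R^{p-j}\times\mathbb R^j$ and shrink the domain so that $(w,\zeta)$ is a submersion onto an analytic graph
$$b=\psi(a,\zeta)$$
over a product of balls.

Jets lift through submersions. So the hidden jets on this smaller domain are exactly
$$\Psi(\alpha,\zeta)=(\alpha,\psi(\alpha,\zeta)),$$
where $\alpha\in J^{p-j}$ is based in the first ball and $\zeta$ is a constant in the second. If $z$ is free, then $\Psi$ is generically a submersion. Comparing dimensions gives $k(p-j)+n\ge kp$, that is,
$$\operatorname{rank}dz\ge jk. \tag{5}$$

### C.3 The induction step

**Lemma C.2.** If $z_{t-1}$ is free and $\dim U_{t-1}<m$, then $z_t$ is free.

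*Proof.* Use the notation above for $z=z_{t-1}$, so $j<m$. We will find a point $(\alpha,\zeta)$ where $\Psi$ is a submersion and $\Psi(\alpha,\zeta)$ has a node in $\mathcal X_t$. This suffices. Every nearby jet is then hidden for $z_{t-1}$ and has a node $x_t\in\mathcal X_t$. It therefore lifts to a jet along which $z_{t-1}$, $x_t$ and $y_t$ are constant, and then $z_t$ is constant too.

*Step 1: some hidden jet has a node transverse to its graph.* By freeness and Lemma C.1, there is $w=(a^0,b^0)\in\mathcal W^\circ$ such that the affine space of jets based at $w$ contains two nonempty open sets:

- $O_1$, consisting of hidden jets;
- $O_2$, consisting of jets with $m$ nodes whose gradients are independent.

These sets need not meet, so we compare them over $\mathbb C$. At a fixed real base point, the node conditions involve only Taylor coefficients and make sense for complex jets.

Let $\mathcal P$ be the affine space of polynomial maps $\chi:\mathbb C^{p-j}\to\mathbb C^j$ of degree less than $k$ with $\chi(a^0)=b^0$. Put
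$$\rho_l(x,\chi)=\frac{\partial}{\partial a_l}f\big(x;a,\chi(a)\big)\Big|_{a=a^0}.$$
Call $\chi$ *good* if, for some complex jet $\alpha$ based at $a^0$, the jet $(\alpha,\chi(\alpha))$ has a node $x\in\mathcal X$ with $\rho_l(x,\chi)\ne0$ for some $l$.

Fix $x$ and $l$, and let $\alpha'$ denote the components of $\alpha$ other than $\alpha_l$. Where $\rho_l\ne0$, the equation
$$f(x;\alpha,\chi(\alpha))=f(x;w) \tag{6}$$
determines the coefficients of $\alpha_l$ one order at a time. They are polynomials in $1/\rho_l$ and in the coefficients of $\alpha'$, $\chi$ and the Taylor expansion of $f(x;\cdot)$ at $w$. After this substitution, the spanning condition is the nonvanishing of a minor that is polynomial in $(\alpha',\chi,1/\rho_l)$.

Two facts follow. First, the good maps form a union of Zariski-open sets, so their complement $B\subset\mathcal P$ is Zariski-closed. Second, a real good $\chi$ has a real witness $\alpha$, because a nonzero polynomial in $\alpha'$ is nonzero at some real point.

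Let $C$ be the set of complex jets $(\alpha,\chi(\alpha))$ based at $w$ with $\chi\in B$. By Chevalley's theorem, $C$ is constructible. Hence it either lies in a proper algebraic subset or contains the complement of one.

The set $C$ misses $O_2$. Indeed, suppose a jet in $O_2$ lies on the graph of $\chi$. Its $m>j$ independent gradients cannot all annihilate the graph's tangent space, which has codimension $j$. So $\chi$ is good.

Nonempty real open sets are Zariski-dense. Since $C$ misses $O_2$, it lies in a proper algebraic subset, and so it does not contain $O_1$. Take a jet in $O_1\setminus C$. It lies on the graph of some $\psi(\cdot,\zeta)$, whose Taylor polynomial at $a^0$ must be good. We obtain real $\alpha,\zeta,x$ and an index $l$ such that $x$ is a node of $\Psi(\alpha,\zeta)$ and $\rho_l\ne0$.

*Step 2: make $\Psi$ a submersion.* Perturb $(\alpha,\zeta)$ to a generic point. The node persists, and so does the inequality $\rho_l\ne0$, now computed at the new base point.

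*Step 3: move the node into $\mathcal X_t$.* Fix $\zeta$, the base point and $\alpha'$. Let $x$ vary over $\mathcal X$, and define $\alpha_l(x)$ by (6) wherever $\rho_l(x)\ne0$.

Take one nonzero minor certifying the node condition and one certifying that $\Psi$ is a submersion. Multiply their product by a sufficiently high power of $\rho_l(x)$. The result is analytic on all of $\mathcal X$, vanishes where $\rho_l=0$, and is nonzero at the node from Step 2. Since $\mathcal X$ is connected, it is nonzero at some point of $\mathcal X_t$. This gives the required pair $(\alpha,\zeta)$ and node. ∎

To finish, let $t$ be the first time at which $\dim U_t=m$. By (2), all earlier dimensions are less than $m$. Lemma C.2 shows inductively that $z_t$ is free, and (5) gives $\operatorname{rank}dz_t\ge mk$. ∎

## D Proof of Theorem 4.3

**Part 1.** Consider Algorithm 1 around a generic point. By continuity, there is a product neighborhood of that point on which every step is defined. By Lemma 3.1 and induction, the true $w$ belongs to $V(\mathrm{dec}_m(z))$ after step $m$. Output the point of the final graph above a fixed $a$. This is analytic in $z$, and it represents $f(\cdot;w)$ by Lemma 2.2.

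Countably many such neighborhoods cover the generic set. By Fubini's theorem, for almost every $w$, one of them contains $(w,x_1,\dots,x_r)$ with positive probability over the inputs. A wrong predictor differs from $f(\cdot;w)$ almost everywhere, so it is almost surely rejected at the next datapoint. Each trial uses fresh inputs, and each neighborhood is scheduled infinitely often. So almost surely some trial returns the correct function, which is never rejected.

**Part 2.** Suppose that, with positive probability, more than $S$ datapoints are fit at some time. There are countably many choices for the time $T$, the $S+1$ indices, and the pieces of the updates and predictor. Fix a choice that occurs on a set of positive measure.

The composition of the corresponding analytic maps is defined on an open set containing that set. Some ball in this open set meets it in positive measure, so the $S+1$ fitting equations hold identically on the ball. Shrinking gives an analytic run.

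By Proposition 4.1, $\dim U_t$ goes from $0$ to $r$ and increases by at most one per step. Theorem 4.2 then gives $S\ge mk_m$ for every $m\le r$. ∎

## E Proofs of Propositions 4.4 and 4.5

**Proposition 4.4.** The dataset $D=(x_i,y_i)_{i\le r}$ has a density, because $(w,x_1,\dots,x_r)\mapsto D$ is generically a submersion. As in Appendix D, it suffices to treat one analytic branch on a ball of datasets where $f(x_i;\hat w(D))=y_i$ holds identically.

Differentiating in the labels shows that the $g(x_i;\hat w(D))$ are independent. Fix $D^0$ in the ball, and consider true parameters near $\hat w(D^0)$ with inputs near those of $D^0$. Then $w$ and $\hat w(D)$ lie in the same connected version space, so they represent the same function.

As in Appendix B, this gives an analytic run with $\dim U_r=r$. By (2), $\dim U_t=t$ for all $t\le r$. Theorem 4.2 and the chain rule give the rank bound at a point of the ball. By analyticity, it holds almost everywhere on the ball. ∎

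**Proposition 4.5.** Choose a generic point $(w^0,x^0)\in\Omega$ and $m$ with $mk_m=S^*$. In the notation of Appendix A, fix a small closed ball of coordinates $a$ around that of $w^0$, and a small sphere around $\mathrm{enc}_m(D^0)$ in $\mathbb R^{S^*}$.

Antipodal points of the sphere decode to datasets $D,D'$ with different graphs. By analyticity, the graphs differ above the ball. Hence some $v\in V(D)$ above the ball mispredicts a datapoint $(x',y')$ of $D'$. By compactness, the discrepancy can be taken to be at least a fixed $2\epsilon>0$.

By the Borsuk–Ulam theorem, some antipodal pair produces the same state at time $m$. Continue both streams with $(x_i^0,f(x_i^0;v))$ for $m<i\le r$. The first is generated by $v$. Since the $r$ gradients are independent, the second is generated by some $v'$ near $w^0$. Both cases lie in $\Omega$ if the ball and sphere are small enough. The final predictors coincide, while $|f(x';v)-f(x';v')|\ge2\epsilon$. ∎

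## F Proof of Proposition 4.6

The differential of $\partial_\nu f(x_1;\cdot)$ at $w$ is $\partial_\nu g(x_1;w)$. Restricting these differentials to the tangent space of $V$ gives
$$\kappa_1\ge1+\dim\operatorname{span}\{g(x_i;w),\ \partial_\nu g(x_1;w): i\le m,\ \nu\le d\}-m. \tag{7}$$
For generic $(w,x_1)$, the vectors belonging to $x_1$ span $d_0+1$ dimensions. Each further generic input adds one dimension until the total reaches $r$. So the span in (7) has generic, and maximal, dimension $\min\{r,d_0+m\}$. This proves (3).

In part 1, $r=p$, and both $V$ and the functions $\partial_\nu f(x_1;\cdot)$ are affine. Hence (7) is an equality. Maximizing $m(1+\min\{d_0,p-m\})$ gives the stated values.

In part 2, $\kappa_1-1$ is the dimension of the affine span of $\Theta(V)$. The complex projective closure $Y$ of the image of $\Theta$ is irreducible, has dimension $r$, and lies in no hyperplane. If such a variety has dimension at least two, a general hyperplane section is irreducible and spans the hyperplane [17, Prop. 18.10].

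The hyperplanes defined by $m<r$ datapoints range over a real open set, so we may take them to be general. They cut $Y$ in an irreducible variety of dimension $r-m$ that spans their intersection. The real manifold $\Theta(V)$ has dimension $r-m$, so it is Zariski-dense in this variety. Its affine span therefore has dimension $d-m$. ∎

## G Proof of Theorem 5.2

We use two published results.

- **Ax [18].** If holomorphic germs $\ell_1,\dots,\ell_n$ in one variable, with $n\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
- **Fefferman [19].** Two generic fully connected tanh networks that compute the same function differ only by permutations and sign changes of units.

By Lemma 2.2, the second result implies $r=p$.

Call $(w,x)$ *nonresonant* if all weights are nonzero and the preactivations at $x$ of any two units in the same hidden layer are linearly independent over $\mathbb Q$. Since the biases are free, almost every pair is nonresonant.

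**Lemma G.1.** Let $w(s)$ and $x(\tau)$ be analytic curves with $(w(0),x(0))$ nonresonant. If $f(x(\tau);w(s))$ does not depend on $s$, then neither does $A(s)x'(0)$, where $A(s)$ is the first-layer weight matrix.

*Proof.* We use the predimension count familiar from exponential algebra [20]. Let $\mathcal A$ be a finite-dimensional $\mathbb Q$-space of real-analytic germs in $\tau$, taken modulo constants. Let $K(\mathcal A)$ be the field generated over $\mathbb C$ by the coordinates of $x(\tau)$ and by all $\ell$ and $e^\ell$ with $\ell\in\mathcal A$. By Ax's theorem,
$$\delta(\mathcal A)=\operatorname{trdeg}_{\mathbb C}K(\mathcal A)-\dim_{\mathbb Q}\mathcal A\ge0 .$$
Consider the spaces spanned by all hidden preactivations, along $x(\tau)$, of a finite nonempty collection of the networks $w(s)$. Choose such a space $\mathcal A_0$ that minimizes $\delta$. The common output of the networks lies in $K(\mathcal A_0)$.

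By analyticity, $(w(s),x(0))$ is nonresonant for all but countably many $s$. Fix such an $s$. Let $\mathcal A_i$ be spanned by $\mathcal A_0$ and the preactivations in the first $i$ hidden layers of $w(s)$.

The preactivations in layer $i$ belong to $K(\mathcal A_{i-1})$. So passing to $K(\mathcal A_i)$ adjoins only exponentials, and $\delta(\mathcal A_i)\le\delta(\mathcal A_{i-1})$. Minimality forces equality at every layer. Consequently, the exponentials of a basis of $\mathcal A_i/\mathcal A_{i-1}$ are algebraically independent over $K(\mathcal A_{i-1})$.

*Claim.* Let $\ell_1,\ell_2,\dots$ be the preactivations in layer $i$. If $\mathcal A_i\ne\mathcal A_{i-1}$, then no combination $\sum_j\mu_j\tanh\ell_j$ with all $\mu_j\ne0$ belongs to $K=K(\mathcal A_{i-1})$.

Choose a basis $\lambda=(\lambda_1,\dots,\lambda_n)$ of the quotient so that $2\ell_j=a_j+q_j^\top\lambda$, where $q_j\in\mathbb Z^n$ and $a_j$ represents an element of $\mathcal A_{i-1}$. Then $\xi=(e^{\lambda_1},\dots,e^{\lambda_n})$ consists of indeterminates over $K$, and
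$$\tanh\ell_j=1-\frac{2}{1+e^{a_j}\xi^{q_j}} .$$
Some $q_j$ is nonzero, say $q_1$. The first term has a pole along a component of $\{e^{a_1}\xi^{q_1}=-1\}$ in the torus $(\overline K^{\times})^n$. If the combination belongs to $K$, another term, say the second, has a pole along the same component.

We have $q_2\ne0$, because $a_2$ is real. The monomial $\xi^{q_2}$ is constant on that component, so $Nq_1=N'q_2$ for nonzero integers $N,N'$. Raising the two pole equations to the powers $2N$ and $2N'$ gives $e^{2Na_1}=e^{2N'a_2}$. Since the germs are real, $Na_1=N'a_2$, and hence $N\ell_1=N'\ell_2$. At $\tau=0$ this contradicts nonresonance, which proves the claim.

Now suppose $\mathcal A_1\ne\mathcal A_0$. Since $\mathcal A_i\subset K(\mathcal A_{i-1})$, the claim shows successively that every hidden layer enlarges the space. At the last hidden layer, it shows that the output lies outside $K(\mathcal A_0)$, a contradiction.

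Thus, for all but countably many $s$, the first-layer preactivations lie, modulo constants, in the countable set $\mathcal A_0$. The continuous function $A(s)x'(0)$ then takes countably many values, so it is constant. ∎

We now prove the theorem. Put $m=p-1$ and $k=k_m$. By (3), $k\ge2$. Suppose that $k\le d$.

Take a jet from Lemma C.1, and write its first-layer component as $A_0+A_1s+\dots+A_{k-1}s^{k-1}$. The matrices $A_1,\dots,A_{k-1}$ have at least $2(k-1)\ge k$ rows in total. Perturb the jet so that these rows span at least $k$ dimensions. Its $m$ nodes persist.

Hence there is a configuration $(w,x_1,\dots,x_m)$ with independent gradients whose version space $V$ contains an analytic curve $w(s)$ through $w$ with this row-span property. Such configurations form an open set. Choose one that is generic and has $(w,x_1)$ nonresonant.

By (4), the map $\mathrm{enc}_m$ has constant rank $k$ as a function of the first datapoint alone. Its fiber has dimension $d+1-k$, and every datapoint in that fiber is fit by all of $V$. So all networks in $V$ agree on an input manifold $M$ through $x_1$ of dimension $d+1-k$.

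Apply Lemma G.1 to curves in $M$ through $x_1$. It shows that every row of $A_1,\dots,A_{k-1}$ is orthogonal to the tangent space of $M$. These rows therefore span at most $k-1$ dimensions, a contradiction.

Hence $k_{p-1}=d+1$. Lemma 2.2 gives $k_m=d+1$ for all $m<p$, and (1) gives $S^*=(d+1)(p-1)$. ∎

## H Proof of Theorem 5.3

Fix $w$. The function $f(\cdot;w)$ is continuous and has finitely many distinct affine pieces $L_i$. On each open cell of the arrangement of hyperplanes $\{L_i=L_j\}$, it agrees with a single piece.

Its values at rational points inside these cells belong to $\mathbb Q(w)$. Choose a maximal subset of these values that is algebraically independent over $\mathbb Q$, say $v_j=f(\xi_j;w)$ for $j\le n$. Then $n\le p$. Let $\mathbb K$ be the real closed field of real numbers algebraic over $\mathbb Q(v_1,\dots,v_n)$. By interpolation at rational points, every $L_i$ has coefficients in $\mathbb K$.

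The statement that some parameter realizes the prescribed piece on every cell is a first-order statement over $\mathbb K$, and it is true over $\mathbb R$. By the Tarski–Seidenberg transfer principle, there is $w'\in\mathbb K^p$ with $f(\cdot;w')=f(\cdot;w)$. Each coordinate of $w'$ is a specified real root of a polynomial with coefficients in $\mathbb Z[v_1,\dots,v_n]$.

A *recipe* consists of at most $p$ balls with rational centers and radii, together with $p$ such root descriptions. There are countably many recipes. The learner tries them in order, as follows.

1. For each ball in turn, wait for $d+1$ inputs in it and solve for the affine function through those datapoints. Keep only its value $v_j$ at the center.
2. Predict with the parameter given by the root descriptions. Move to the next recipe if a step is undefined or a prediction is wrong.

All maps used are semialgebraic, hence piecewise analytic. In reduced echelon form, $m$ equations in $d+1$ unknowns take at most $m(d+2-m)\le\lfloor(d+2)^2/4\rfloor$ registers. The stored values take at most $p$ more.

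Almost surely, every waiting time is finite and the inputs collected in each ball are affinely independent. A wrong network differs from $f(\cdot;w)$ on an open set, so it is eventually rejected. The recipe with small balls centered at the $\xi_j$ and the root descriptions of $w'$ returns the correct function. The learner therefore settles on a correct predictor at or before that recipe. ∎
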